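# A Short Proof That the Bayes Factor Adjustment of the Null Proportion Is Conservative

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Carbonetto and Stephens (2026) adjust the null weight of an empirical Bayes prior by counting the units whose Bayes factors lie below a data-driven cutoff. Their main theorem says that the adjusted weight is, almost surely, eventually at least the true null proportion, even if the alternative is misspecified. We give a proof in which the only step beyond the law of large numbers is to sum the inequality $\max(u,0)\ge u$. The proof needs no sorting, no counts of misclassified units and no calculus. It also allows the alternative mixture weights and the candidate cutoffs to depend arbitrarily on the data.

## 1 Introduction

When many hypotheses are tested together, the evidence needed to reject one of them depends on how common true nulls are. Empirical Bayes methods learn this proportion, $\pi_0$, from the data (Efron, 2008; Stephens, 2017). An estimate that is too small makes false discovery rates look better than they are, so one wants an estimate that errs upward even when the model for the non-null units is wrong.

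Zhang et al. (2026) provide such an estimate as part of functional adaptive shrinkage (FASH). They raise a cutoff until the Bayes factors (BFs) below it average at least $1+\epsilon$, and report the fraction of units below that cutoff. Their Theorem 1 states that this fraction is asymptotically conservative. After applying the strong law of large numbers, their proof divides the units into four classes, bounds two averages in terms of a shared partial sum, and differentiates a rational function to compare the numbers of misclassified null and non-null units.

The closest earlier work is the "EBF" procedure of Wen (2017), which retains the largest set of smallest BFs whose average is below 1. Wen treats the all-null case using the weak law of large numbers and the monotonicity of running means of sorted BFs, and then passes to mixtures. His procedure has no buffer $\epsilon$ and his conclusions are stated in probability, so they do not contain the theorem of Zhang et al. Averages of sorted $e$-values also underlie the true discovery bounds of Vovk and Wang (2023).

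Here we prove the theorem by looking at the *gap* between the cutoff and each BF. This reduces the comparison of the estimated and true null counts to one line. The device of maximizing a sum by keeping its positive terms is old. It drives the Neyman–Pearson lemma and the variational formula for tail averages (Rockafellar and Uryasev, 2000). Cho et al. (2026, equation 11) recently used positive parts of the same form to build a different estimator of $\pi_0$, which is conservative in expectation. Our contribution is to observe that this device, applied at the random cutoff, replaces the whole counting argument of Zhang et al.

### 1.1 Organization of Paper

Section 2 shows the idea on eight numbers. Section 3 states the theorem and gives the complete proof. Section 4 compares the proof with earlier arguments. Appendix A treats two cases that the original proof does not address, and is not needed for Section 3.

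## 2 A Motivating Example

Consider four null and four non-null units, with $\epsilon=0.1$ and candidate cutoffs $1,2,3,4$.

| | null | null | null | null | non-null | non-null | non-null | non-null |
|---|---|---|---|---|---|---|---|---|
| BF | 0.1 | 0.2 | 0.5 | 3.2 | 1.6 | 2.6 | 2.8 | 9.0 |
| gap, $3-\mathrm{BF}$ | 2.9 | 2.8 | 2.5 | −0.2 | 1.4 | 0.4 | 0.2 | −6.0 |

The procedure stops at the cutoff 3 and retains six units, whose BFs average 1.3. The null BFs average 1.

The retained units are exactly those with positive gaps, so their *total* gap is at least that of the null units: 10.2 against 8.0. Their average BF is higher, so their *average* gap is smaller: 1.7 against 2.0. The size of a set is its total divided by its average, so the retained set must be the larger one. The same reasoning proves the general result.

## 3 Conservativeness of the BF-based Adjustment

### 3.1 Notation

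Let $[J]=\{1,\dots,J\}$ and $u^+=\max(u,0)$. The only result quoted in this section is the strong law of large numbers: if $X_1,X_2,\dots$ are independent and identically distributed (iid) with $\mathbb E|X_1|<\infty$, then $(X_1+\dots+X_n)/n\to\mathbb E X_1$ almost surely (Durrett, 2019, Theorem 2.4.1).

### 3.2 Problem Setup

Unit $j\in[J]$ has data $x_j$ and a design $d_j$. In FASH, $x_j$ is the vector of effect estimates, and $d_j$ lists the time points and standard errors. The prior has a null component, $k=0$, and $K$ fixed alternative components. Under component $k$, the data have a probability density $p_k(\cdot\mid d_j)$, with $p_0>0$. Write

$$
B_{jk}=\frac{p_k(x_j\mid d_j)}{p_0(x_j\mid d_j)},\qquad k\in[K].
$$

In FASH these densities are Gaussian, but we do not use this. (If the baseline functions have a flat prior, take $x_j$ to be the projection of the estimates orthogonal to the baseline space. Integrating out the baseline gives the density of this projection, up to a factor that cancels in $B_{jk}$.)

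Let $\mathcal H_0\subseteq[J]$ be the set of null units, let $J_0=|\mathcal H_0|$, and let $\pi_0=J_0/J$. The hypothesis of the theorem is that the nulls are iid and correctly specified:

> **(N)** The null pairs $(d_j,x_j)$ are the first $J_0$ terms of an iid sequence in which $x_j$, given $d_j$, has density $p_0(\cdot\mid d_j)$.

This spells out the sampling model behind the use of the strong law in Zhang et al. It covers a common design, and also randomly drawn standard errors, as in their simulations. We assume nothing about the number of non-null units, their distribution, or their dependence on the other units.

### 3.3 The Adjustment

In our notation, the procedure of Zhang et al. computes $\hat\pi_0$ as follows.

> **Algorithm 1** (Zhang et al., 2026).
>
> *Input:* weights $w_1,\dots,w_K\ge0$ summing to 1, a set of cutoffs $\mathcal C\subset(0,\infty)$, and a buffer $\epsilon>0$.
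>
> 1. Set $\mathrm{BF}_j=\sum_{k=1}^K w_kB_{jk}$ for $j\in[J]$.
> 2. For each $c\in\mathcal C$, let $n(c)$ be the number of units with $\mathrm{BF}_j<c$, and let $\mu(c)$ be their average BF. Call $c$ *eligible* if $n(c)\ge1$ and $\mu(c)\ge1+\epsilon$.
> 3. Let $c^*$ be the smallest eligible cutoff, or $c^*=\infty$ if there is none.
> 4. Return $\hat\pi_0=n(c^*)/J$, where $n(\infty)=J$.

In FASH, the $w_k$ are the fitted alternative weights after normalization. We allow the weights and $\mathcal C$ to be any functions of the full data set.

Zhang et al. write step 3 as an infimum, and their proof takes this infimum to be eligible. We do the same. This is automatic when the loop in step 2 is finite, and Appendix A discusses the unattained case.

### 3.4 The Theorem and Its Proof

Denote the average null BF by

$$
\mu_0=\frac1{J_0}\sum_{j\in\mathcal H_0}\mathrm{BF}_j .
$$

The first lemma is the law of large numbers step used by both Wen and Zhang et al. We apply it to each component separately, so that the weights may be estimated.

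**Lemma 1** (Null average). *Under (N), $\mu_0\to1$ almost surely as $J_0\to\infty$.*

*Proof.* For a null unit, $\mathbb E(B_{jk}\mid d_j)=\int p_k(x\mid d_j)\,dx=1$. By the strong law, each of the $K$ averages $A_k=J_0^{-1}\sum_{j\in\mathcal H_0}B_{jk}$ tends to 1 almost surely. So does $\mu_0=\sum_k w_kA_k$, which lies between the smallest and the largest of them. ∎

The second lemma is deterministic.

**Lemma 2** (Gap inequality). *If $n(c)\ge1$ and $\mu(c)>\mu_0$, then $n(c)>J_0$.*

*Proof.* Since $u^+\ge0$ and $u^+\ge u$,

$$
n(c)\,\{c-\mu(c)\}
=\sum_{j=1}^J(c-\mathrm{BF}_j)^+
\ \ge\ \sum_{j\in\mathcal H_0}(c-\mathrm{BF}_j)
=J_0\,(c-\mu_0)
\ >\ J_0\,\{c-\mu(c)\}.
\tag{1}
$$

Divide by $c-\mu(c)$, which is positive because $\mu(c)$ is an average of numbers below $c$. ∎

**Theorem 1** (Zhang et al., 2026, Theorem 1). *Let (N) hold and let $\hat\pi_0$ be the output of Algorithm 1. For every $\epsilon>0$, and whatever the true and the assumed alternative distributions, almost surely*

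$$
\hat\pi_0\ge\pi_0\quad\text{for all sufficiently large }J_0 .
$$

*Proof.* By Lemma 1, almost surely $\mu_0<1+\epsilon$ for all large $J_0$. For such $J_0$, either $c^*=\infty$ and $\hat\pi_0=1$, or $\mu(c^*)\ge1+\epsilon>\mu_0$ and Lemma 2 gives $n(c^*)>J_0$. ∎

## 4 Discussion

Line (1) replaces everything that follows the law of large numbers in the original proof. It never asks which of the retained units are null, so the four classes, the shared partial sum and the auxiliary function all disappear.

One could also reach Lemma 2 by adapting Wen's sorting argument. That route identifies the retained set with an initial segment of the order statistics, shows that running means increase, and shows that the $J_0$ smallest BFs have the least average among all sets of that size. Line (1) needs none of these steps.

No generality is lost. The deduction uses only $\mu_0<1+\epsilon$, so it applies on every sample path where the limit $\mu_0\to1$ invoked by Zhang et al. holds, with or without (N). In one respect the proof covers more. Fitted weights make the null BFs dependent, so the iid strong law does not apply directly to them. Lemma 1 handles this by applying the law before mixing.

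The buffer cannot be removed. Suppose that all units are null, that $K=1$, and that the BFs are bounded with a continuous distribution. Use the largest BF as the only cutoff and set $\epsilon=0$. By the central limit theorem, the other $J-1$ BFs average at least 1 with probability tending to $1/2$. On that event $\hat\pi_0=1-1/J<\pi_0$.

## Appendix A: Additional Proofs

### Fixed, unequal designs

If the time points and standard errors are arbitrary constants, the null BFs need not be identically distributed, and the iid strong law is unavailable. For bounded cutoffs, and in particular for any fixed finite $\mathcal C$, line (1) still gives the theorem.

We use Hoeffding's (1963) inequality: for $t>0$, the average of $n$ independent variables in $[0,M]$ exceeds its expectation by $t$ or more with probability at most $\exp(-2nt^2/M^2)$.

**Proposition A1.** *Let the designs be fixed and arbitrary, and let the null $x_j$ be independent with densities $p_0(\cdot\mid d_j)$. Suppose $\mathcal C\subset(0,b]$ for a constant $b$, and put $M=\max(b,\,2Kb/\epsilon)$. Then*

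$$
\Pr(\hat\pi_0<\pi_0)\le K\exp\{-J_0\epsilon^2/(2M^2)\},
$$

*and the conclusion of Theorem 1 holds.*

*Proof.* For $c\le b$ we have $(c-\mathrm{BF}_j)^+\ge c-\min(\mathrm{BF}_j,b)$. The proof of Lemma 2 therefore works with $\mu_0$ replaced by

$$
\tilde\mu_0=\frac1{J_0}\sum_{j\in\mathcal H_0}\min(\mathrm{BF}_j,b).
$$

Hence $\hat\pi_0<\pi_0$ forces $\tilde\mu_0\ge1+\epsilon$.

For null $j$, set $Y_{jk}=B_{jk}$ if $\max_l B_{jl}\le M$, and $Y_{jk}=b$ otherwise. In both cases $\min(\mathrm{BF}_j,b)\le\sum_k w_kY_{jk}$. So $\tilde\mu_0\ge1+\epsilon$ forces $J_0^{-1}\sum_{j\in\mathcal H_0}Y_{jk}\ge1+\epsilon$ for some $k$.

For each $k$, the $Y_{jk}$ are independent and lie in $[0,M]$. Since $\mathbb E B_{jl}=1$, Markov's inequality gives $\Pr(\max_l B_{jl}>M)\le K/M$. Thus

$$
\mathbb E Y_{jk}\le1+bK/M\le1+\epsilon/2 .
$$

Hoeffding's inequality with $t=\epsilon/2$ and a union bound over $k$ give the stated bound. It is summable in $J_0$, so the Borel–Cantelli lemma gives the almost sure conclusion. ∎

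### An unattained infimum

Assume (N), let $\mathcal C$ be infinite, and define $c^*$ as the infimum of the eligible cutoffs. Suppose that this infimum is finite and not attained. There are only finitely many BFs, so some eligible $c>c^*$ has no BF in $(c^*,c)$. Once $\mu_0<1+\epsilon$, Lemma 2 gives $n(c)\ge J_0+1$. If at most one BF equals $c^*$, then

$$
n(c^*)\ge n(c)-1\ge J_0 .
$$

Theorem 1 therefore extends to this case whenever the BFs are distinct.

With arbitrary ties, the convention in Section 3.3 is needed. Take $K=1$, with $p_0$ and $p_1$ the Bernoulli$(1/2)$ and Bernoulli$(3/4)$ distributions, so that each BF is $1/2$ or $3/2$. Let half of the units be non-null, all with BF equal to $3/2$, and take $\epsilon=0.1$ and $\mathcal C=(0,\infty)$. The overall average BF tends to $5/4$, so eventually the eligible cutoffs form the interval $(3/2,\infty)$. At its infimum, $n(3/2)/J\to1/4$, whereas $\pi_0=1/2$.
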